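# Coordination without continuity in infinite team Markov games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we study *approximate biased adaptive play*, the nearest-neighbor coordination algorithm of Melo and Ribeiro for team Markov games with infinite state-spaces. We prove that the unmodified algorithm coordinates with probability 1, in measure and in frequency of optimal play, for every measurable optimal Q-function. The state evolves in a general metric space, either as a Harris recurrent chain or, under two-sided density bounds, in response to the players' own actions. Its reference measure need only be pointwise doubling and may be singular. We also give an integral test for convergence at individual states, which holds everywhere after a simple change of metric. We close with two examples showing that the original convergence theorem fails as stated.

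**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Team Markov games, biased adaptive play, nearest neighbors, Harris recurrence

## 1. INTRODUCTION

Agents that share a reward and know their optimal joint actions may still fail to play one, because different agents may aim at different optima. *Biased adaptive play* (BAP) [15], which builds on adaptive play [16], resolves this difficulty in finite team Markov games. Each agent responds to a sample of the recent plays at the current state.

When the state-space is infinite, a state may never recur. Melo and Ribeiro [10] therefore introduced *approximate biased adaptive play* (ABAP), in which the sample comes from the plays at the nearest previously visited states. Their Theorem 2 concerns a compact subset of $\mathbb R^p$ explored by a Harris recurrent chain that ignores the agents' actions. It asserts almost sure coordination at almost every state, provided that the optimal function $Q^*$ is continuous almost everywhere and the irreducibility measure is absolutely continuous. In [11] the algorithm is combined with approximate Q-learning.

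This paper contributes a convergence theorem for the same algorithm with the following features.

- $Q^*$ is only required to be measurable.
- The state-space is any Borel subset of a complete separable metric space.
- Absolute continuity is replaced by pointwise doubling of the invariant measure. This allows atoms, surfaces and regular fractals, and it covers every positive recurrent chain admitted in [10].
- The state may be driven by the agents' actions, under two-sided bounds on the transition densities.

We also show that Theorem 2 of [10] is false as stated, for two independent reasons. Continuity of $Q^*$ does not ensure convergence at almost every individual state, and Harris recurrence does not even ensure convergence in measure. Our theorem accordingly has two conditions absent from [10]. Small balls around almost every state must have finite invariant measure, and the statewise conclusion requires an integral test. Our examples show that neither can simply be omitted.

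The closest rigorous work concerns *Poissonian coloring*, in which independent uniform points copy the color of their nearest predecessor. Preater [13] showed that the limiting frontier has measure zero, and Aldous [1] analyzed the lines of descent. Basdevant, Blanc, Curien and Singh [4, Lemma 2.1] showed that, at each scale, a monochromatic ball forms and resists invasion with probability bounded below. We borrow this scheme. In classification, Dasgupta and So [6] proved online consistency of the nearest-neighbor rule for all measurable labels, for uniformly dominated processes in upper doubling spaces.

Our problem differs from these in two respects. A classifier is told the true label after each round, whereas ABAP stores its own mistakes and may reproduce them. Moreover, the coloring arguments use independent uniform points, whereas one excursion of a Markov chain can carry a foreign convention deep into a coordinated region. Our main estimate shows that such events affect a typical state only finitely often, with no assumption on the mixing rate.

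Sections 2 and 3 review BAP and the Markov models. Section 4 states the main theorem, Section 5 gives the two examples, and Section 6 discusses the hypotheses. The Appendix contains the proof of the theorem.

## 2. BIASED ADAPTIVE PLAY

We first put the algorithm in a form that separates its randomness from its input.

### 2.1 Strategic games

There are $N$ players with finite action sets $\mathcal A_k$, and $\mathcal A=\times_k\mathcal A_k$. For $a\in\mathcal A$, we write $a_{-k}$ for the actions of the players other than $k$. Let $D\subset\mathcal A$ be the nonempty set of maximizers of a common payoff. The associated *virtual game* pays 1 on $D$ and 0 elsewhere.

### 2.2 Biased adaptive play

Fix integers $m\ge K\ge1$. A *history* is a list $h\in\mathcal A^m$, ordered from oldest to newest. Each player $k$ independently samples $K$ of its $m$ plays and acts as follows.

1. If all sampled plays have the same $a_{-k}$ and at least one lies in $D$, the player takes its component of the newest sampled play in $D$.
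2. Otherwise, the player best responds in the virtual game to the empirical behavior of the others in the sample, breaking ties uniformly.

A *draw* specifies, for each player, a $K$-subset of $\{1,\dots,m\}$ and an ordering of $\mathcal A_k$ for breaking ties. Draws are uniform on a finite set $\Omega$, and the joint action is a deterministic function $\Phi(D,h,\omega)$ of $D$, the history and the draw. BAP repeatedly applies $\Phi$ to the $m$ most recent plays. Clearly,

$$\Phi(D,(a,\dots,a),\omega)=a\qquad\text{for all }a\in D,\ \omega\in\Omega. \tag{1}$$

We assume throughout that $m\ge3K$, which follows from the condition $m\ge K(N+2)$ used in [10]. The next lemma is a version of the reachability argument of [15, 16].

**Lemma 1.** *For each nonempty $D$ there is a finite sequence of draws, called a* reset word, *that takes BAP from every history to a history $(a,\dots,a)$ with $a\in D$. The action $a$ may depend on the initial history.*

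*Proof.* First fix the initial history, and let $P$ be its last $K$ plays. For $K$ rounds, let everyone sample $P$ and use fixed orderings. This produces $K$ copies of some joint action $b$.

If $b\notin D$, we use $K$ further rounds to produce $K$ copies of an element of $D$. Suppose that $(a_k,b_{-k})\in D$ for some $k$ and $a_k$. Then player $k$ samples the copies of $b$ and ranks $a_k$ first, while the others keep responding to $P$. This is possible because $m\ge3K$. If there is no such $k$, every action is a best response to the copies of $b$. All players then sample those copies and rank first their components of a fixed element of $D$.

Once the last $K$ plays equal some $a\in D$, sampling the latest $K$ plays for $m$ rounds gives $(a,\dots,a)$.

Now enumerate the finitely many histories. Given a word that works for the first $i$, append one that works for the history to which it sends the next. By (1), the longer word works for the first $i+1$. □

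## 3. MARKOV MODELS

This section describes the two ways in which states may be generated.

### 3.1 Markov chains

The state-space $\mathcal X$ is a Borel subset of a complete separable metric space, with metric $d$ and closed balls $B(x,s)$. A $\psi$-irreducible chain is *Harris recurrent* if, from every initial state, it visits each set of positive $\psi$-measure infinitely often with probability 1 (w.p.1). Such a chain has a $\sigma$-finite invariant measure $\pi$, unique up to scale and equivalent to $\psi$ [12, Chapter 10]. The chain is *positive* if $\pi$ is finite.

**Definition 2.** *A measure $\pi$ is* pointwise doubling *if, for $\pi$-almost every $x$, small balls centered at $x$ have finite measure and*

$$\limsup_{s\downarrow0}\frac{\pi(B(x,2s))}{\pi(B(x,s))}<\infty .$$

No uniformity in $x$ is required. An absolutely continuous measure on $\mathbb R^p$ is pointwise doubling exactly when almost every point, with respect to that measure, has a neighborhood of finite measure. Other examples are finite measures that have a density with respect to surface measure on a submanifold, or with respect to the natural measure on the middle-thirds Cantor set. By Besicovitch's differentiation theorem, finite mixtures of such measures and atoms also qualify.

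We use the differentiation theorem in the following form [9, Section 3.4]. *If $\mu$ is finite and pointwise doubling and $g\in L^1(\mu)$, then the $\mu$-average of $g$ over $B(x,s)$ tends to $g(x)$ as $s\downarrow0$, for $\mu$-almost every $x$.*

### 3.2 Team Markov games

A team Markov game has transition kernels $\mathsf P^a$, a common bounded measurable reward $r$ and a discount factor $\gamma<1$. As in [10], the players know its optimal Q-function $Q^*$. We only use the measurability of

$$D(x)=\arg\max_{a\in\mathcal A}Q^*(x,a).$$

Let $Y(t)$ and $A(t)$ be the state and joint action at time $t$. We consider two regimes, each with an arbitrary initial state.

**Off-strategy.** $\{Y(t)\}$ is a Harris recurrent chain, independent of the players' randomness, and $\pi$ is its invariant measure.

**On-strategy.** Given the past, $Y(t+1)$ has law $\mathsf P^{A(t)}(Y(t),\cdot)$. There are a finite measure $\pi$ and a measurable function $g>0$ such that

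$$\int_U g\,d\pi\le\mathsf P^a(x,U)\le\pi(U)\qquad\text{for all }x,a,U. \tag{2}$$

For instance, (2) holds for a robot whose moves are perturbed by independent Gaussian noise in each coordinate and then clipped to a box. There $\pi$ is a multiple of the sum of the Lebesgue measures on the box and on its faces of all dimensions. This measure is pointwise doubling but not absolutely continuous.

## 4. APPROXIMATE BAP

For $t\ge m$, the *neighbors* of $x$ at time $t$ are the $m$ plays before $t$ whose states are closest to $x$. Ties favor the more recent play. Let $h(x,t)$ list their joint actions in order of time. ABAP plays

$$A(t)=\Phi\big(D(Y(t)),\,h(Y(t),t),\,\omega(t)\big), \tag{3}$$

where $\omega(t)$ is a fresh uniform draw. The first $m$ actions may depend arbitrarily on the past and on private randomness.

**Definition 3.** *A state $x$ is* settled on $a$ *at time $t$ if $a\in D(x)$ and $h(x,t)=(a,\dots,a)$.*

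By (1), the joint strategy at a settled state is pure and optimal. Our main result is the following.

**Theorem 4.** *Suppose that all players follow ABAP with $m\ge3K$, in either regime, that $Q^*$ is measurable and that $\pi$ is pointwise doubling. Let $0<\pi(U)<\infty$. Then the following hold w.p.1.*

*(i) $\pi\{x\in U: x\text{ is not settled at time }t\}\to0$ as $t\to\infty$.*

*(ii) The frequency of miscoordination in $U$ vanishes:*

$$\lim_{T\to\infty}\frac{\#\{t<T: Y(t)\in U,\ A(t)\notin D(Y(t))\}}{\#\{t<T:Y(t)\in U\}}=0.$$

*(iii) For $\pi$-almost every $x$ such that*

$$\int_{\{y\in B(x,s)\,:\,D(y)\ne D(x)\}}\frac{\pi(dy)}{\pi\big(B(x,d(x,y))\big)}<\infty\quad\text{for all small }s, \tag{4}$$

*there is $a\in D(x)$ on which $x$ is settled at all sufficiently large times.*

*Proof.* The proof is given in Appendix A. □

For a positive chain, and in the on-strategy regime, one may take $U=\mathcal X$. Condition (4) holds wherever $D$ is locally constant. The players can arrange this everywhere by their choice of distance.

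**Corollary 5.** *Under the hypotheses of Theorem 4, let ABAP use the metric*

$$d'(x,y)=d(x,y)+\mathbf 1\{D(x)\ne D(y)\}.$$

*Then, w.p.1, $\pi$-almost every state is eventually settled on a fixed optimal joint action.*

*Proof.* The space $(\mathcal X,d')$ is isometric to the graph of $D$, which is a Borel subset of a complete separable space. Its balls of radius $s<1$ are the sets $B(x,s)\cap\{D=D(x)\}$. By the differentiation theorem, these have measure $(1+o(1))\pi(B(x,s))$ for almost every $x$. So $\pi$ is pointwise doubling for $d'$, and the integral in (4) vanishes. □

The argument in [10] treats ABAP near $x$ as a copy of BAP. However, each neighbor of $x$ acted on its own neighbors, so influence can reach $x$ from far away. Our proof follows these chains of influence. At each scale there is a fixed chance that successive visits approach $x$ so quickly that the nearest plays are the most recent ones. Lemma 1 can then create a local convention. We show that ordinary chains of influence are too slow to destroy it, and that the exceptional ones have summable probabilities.

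## 5. ILLUSTRATIVE EXAMPLES

Both examples have two players with actions $\{0,1\}$, and $\mathcal X$ is the unit interval or the Euclidean unit square. Given disjoint nonempty open sets $O_0,O_1\subset\mathcal X$, let

$$r(x,00)=-d(x,\mathcal X\setminus O_1),\qquad r(x,11)=-d(x,\mathcal X\setminus O_0),\qquad r(x,01)=r(x,10)=-2.$$

Let every $\mathsf P^a(x,\cdot)$ be uniform. Then $Q^*$ equals $r$ plus a constant, so it is Lipschitz. We have $D=\{ii\}$ on $O_i$, and $D=\{00,11\}$ elsewhere.

Call $x\notin O_0\cup O_1$ *split* at time $t$ if $h(x,t)$ contains at least $K$ copies each of $00$ and $11$. At a split state, ABAP plays $01$ with probability at least $\binom mK^{-2}$. Hence the probability of optimal play does not tend to 1 at a state that is split infinitely often.

Both examples work for every $m\ge3K$. For $m\ge4K$ they satisfy all hypotheses of [10, Theorem 2].

**Proposition 6.** *Let the $Y(t)$ be independent and uniform on $[0,1]$. There are $O_0,O_1$ of total length at most $1/2$ such that, w.p.1, almost every state outside them is split infinitely often.*

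*Proof.* We choose integers $l_j\ge l_{j-1}+j+1$ inductively, with $l_0=0$. Let $W_j$ be the set of points whose binary digits in positions $l_j+1,\dots,l_j+j+1$ vanish. The total length of these sets is at most $1/2$. Color a point of $W_j\setminus\bigcup_{i<j}W_i$ by its digit in position $l_j+j+2$. Let $O_i$ be the union of the interiors of the resulting dyadic intervals of color $i$.

Let $X$ be an independent uniform point, and suppose that $l_{j-1}$ has been chosen. Put $l'=l_{j-1}+j+1$ and $\beta=(2^{-j-4})^{2K}$, and choose $M$ with $(1-\beta)^M\le2^{-j}$. W.p.1 there are $M$ times after $j$ at which the neighbor sets of $X$ are pairwise disjoint, exclude the first $m$ plays, and lie in the dyadic interval of length $2^{-l'}$ containing $X$. Distances are distinct w.p.1, so finitely many digits identify such times and sets. Choose $l_j\ge l'$ so that the first $l_j$ digits of $X$ and of the $Y(t)$ do so with probability at least $1-2^{-j}$.

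Condition on $X\notin O_0\cup O_1$ and on these digits. The remaining digits of the $Y(t)$ and the draws are independent and uniform. Fix a play in one of the $M$ sets and a color $i$. With probability $2^{-j-4}$, its next $j+2$ digits are $0\cdots0i$ and both players rank $i$ first. Its state then lies in $O_i$, where $i$ is a best response to everything, so its action is $ii$.

We thus have $M$ independent events of probability $\beta$, each of which forces $X$ to be split. So the probability that $X\notin O_0\cup O_1$ and $X$ is never split after time $j$ is at most $2^{1-j}$. Let $j\to\infty$ and apply Fubini's theorem. □

Thus (4) cannot be omitted from Theorem 4(iii), although (i) and (ii) hold in this example. The example also contradicts Lemma 4 of [10], whose proof assumes that the boundary of an open set has measure zero.

**Proposition 7.** *On the unit square, let $O_0=\{x_1<1/4\}$ and $O_1=\{x_1>3/4\}$. There is a Harris recurrent chain, with $\psi$ equivalent to area, such that w.p.1*

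$$\limsup_{t\to\infty}\ \operatorname{area}\{x: x\text{ is split at time }t\}\ge\frac1{12m^2}.$$

*Proof.* Let $G_k$ be the grid $\{(j\varepsilon,ih):0\le j<2mn_k,\ 0\le i<n_k\}$, where $h=1/n_k$ and $\varepsilon=h/(2m)$. Take $n_1=8$ and $n_k=8^k|G_{k-1}|$. Order $G_k$ row by row, with even rows running rightward and odd rows leftward.

Choose $0<\delta_k<1/(2mn_k)$ so that $|G_k|\delta_k^2\le2^{-k-1}$ and $|G_j||G_k|\delta_k^2\le2^{-k}\delta_j^2$ for $j<k$. The set

$$U_j=[0,\delta_j]^2\setminus\bigcup_{k>j}\big(G_k-G_j+[0,\delta_k]^2\big)$$

has area at least $\delta_j^2/2$. The sets $z+U_k$, for $k\ge1$ and $z\in G_k$, are pairwise disjoint. The rest of the square, $X_0$, has area at least $1/2$.

From $z+u$, with $z\in G_k$ and $u\in U_k$, the chain moves to $z'+u$, where $z'$ follows $z$ in $G_k$. At the end of such a *sweep*, and from $X_0$, it restarts. A restart is uniform on $X_0$ with probability $1/2$, and uniform on $U_k$ with probability $2^{-k-1}$. Every state leads to a restart. The sets that can be reached from a restart are exactly those of positive area. Hence the chain is Harris recurrent and $\psi$ is equivalent to area.

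Let $\tau_k$ be the first restart that begins a sweep of some $G_j$ with $j\ge k$. Let $n=n_j$, $h$ and $\varepsilon$ refer to this sweep. By the Borel–Cantelli lemma, at most $4^k$ restarts precede it when $k$ is large. Hence $\tau_k=o(n)$.

Call a row of the sweep *free* if no play before $\tau_k$ lies within $h/2$ of its line. All but $2\tau_k$ rows are free. After the first $m$ plays of a free row, the neighbors of each play are its $m$ predecessors, so ABAP coincides with BAP. Even rows begin with at least $n$ plays in $O_0$, and odd rows with at least $n$ plays in $O_1$. The probability that one of these stretches has no reset word after its first $m$ plays is $O(ne^{-cn})$ for some $c>0$. Since $n\ge8^k$, this is summable in $k$. So, for large $k$, all plays in the strip $1/4\le x_1\le3/4$ are $00$ on free even rows and $11$ on free odd rows.

At the end of the sweep, take $x$ with $x_1\in[1/3,2/3]$ at distance $e<h/(8m^2)$ from the midline of two adjacent free rows. The nearer row has $m$ points within $0.6h$ of $x$, and all plays outside the two rows are farther than $h-e$. So the neighbors of $x$ lie on these two rows, inside the strip.

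Both rows have the same horizontal distances $s_1\le s_2\le\cdots$ from $x$, with $s_{i+2}=s_i+\varepsilon$ in the relevant range. The squared vertical distances differ by $2he<\varepsilon^2\le s_{i+2}^2-s_i^2$. Hence the numbers of neighbors on the two rows differ by at most 2. Each is at least $\lceil(m-2)/2\rceil\ge K$, so $x$ is split. These states have total area at least $(n-1-4\tau_k)h/(12m^2)$, which tends to $1/(12m^2)$. □

Here $D$ is locally constant off two segments. Even so, convergence in measure fails, and by Fatou's lemma a set of positive area is split infinitely often. Theorem 4 does not apply because the long sweeps give every ball infinite invariant measure.

## 6. DISCUSSION

We conclude with some remarks on the scope of the result.

**Pointwise doubling:** Proposition 7 shows that this hypothesis cannot be dropped. We do not know whether finiteness of $\pi$ alone suffices in $\mathbb R^p$. It is suggested in [10] that a failure of absolute continuity can be handled through atoms, but a singular measure need not have any.

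**On-strategy coordination:** Under (2), the players need no exploration. The condition does require one-step access to the whole space, and we leave weaker conditions on controlled kernels open.

**Other coordination rules:** If the algorithm may be redesigned freely, a known $Q^*$ makes coordination easy. The players could share an ordering of the joint actions [5], or discard the geometry and run one copy of BAP for each value of $D$. The content of Theorem 4 is that the nearest-neighbor rule itself produces conventions.

**Learning:** We have assumed that $Q^*$ is known and that the whole history is stored. We make no claim about bounded memory or simultaneous learning.

## APPENDIX

## A. PROOF OF THEOREM 4

We proceed through a series of lemmas. The first gives a common description of the two regimes.

### A.1 Cycles and regular sets

An *entry* consists of a state and a draw, and is marked either *sure* or unsure. A list of entries *meets* a set if one of its states lies in that set.

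**Lemma 8.** *After rescaling $\pi$, the process can be built from independent random elements $\xi_0,\xi_1,\dots$, with $\xi_1,\xi_2,\dots$ identically distributed, and from finite lists of entries $\mathcal C_0,\mathcal C_1,\dots$, called* cycles, *so that the following hold.*

*(a) For $n\ge1$, $\mathcal C_n$ is nonempty and is a fixed function of $(\xi_n,\xi_{n+1})$. Given the states and marks in all cycles, the draws are independent and uniform.*

*(b) The plays form a subsequence of $\mathcal C_0\mathcal C_1\cdots$ that contains every sure entry. The plays in cycles up to $n$, with their actions, are determined by $\xi_0,\dots,\xi_{n+1}$.*

*(c) The expected number of entries of $\mathcal C_1$ in a set $V$ is $\pi(V)$.*

*(d) If $\pi(V)>0$, then with positive probability $\mathcal C_2$ meets $V$ and all entries of $\mathcal C_1,\mathcal C_2,\mathcal C_3$ are sure.*

*Proof.* Off-strategy, we use the splitting construction [3], [2, Section VII.3]. By [12, Theorem 5.2.2], there are a set $S$ with $\psi(S)>0$, an integer $k$, a number $\beta\in(0,1)$ and a probability measure $\varphi$ such that the $k$-step kernel dominates $\beta\varphi$ on $S$.

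Run the chain until it is in $S$. With probability $\beta$, sample the state $k$ steps ahead from $\varphi$, and otherwise sample it from the residual kernel. Fill in the intermediate states conditionally on the endpoints, and repeat from the state reached. Cut the trajectory just before each state sampled from $\varphi$.

Let $\xi_n$ consist of the $n$th such state and the remaining randomness used for the $n$th piece. This piece depends on $\xi_{n+1}$ only through its final endpoint. Mark every entry as sure. The expected occupation measure of a piece is the invariant measure [2, Section VII.3], which gives (c) and (d).

On-strategy, we use rejection sampling, in the spirit of the coupling in [8]. By (2), $\mathsf P^a(x,\cdot)$ has a $\pi$-density $f^a(x,\cdot)$ with $g\le f^a(x,\cdot)\le1$. For each $n\ge1$, sample independent pairs $(y_i,v_i)$, with $y_i$ from normalized $\pi$ and $v_i$ uniform on $[0,1]$, until $v_i\le g(y_i)$. These states, with fresh draws, form $\mathcal C_n$. The play at time $n$ is the first entry with $v_i\le f^{A(n-1)}(Y(n-1),y_i)$. It exists and has the required law. Mark an entry as sure if it is alone in its cycle. Then (c) is Wald's identity, and (d) follows from $g>0$.

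In both regimes, $\xi_0$ carries the initial randomness. □

In particular, every set of positive $\pi$-measure is visited infinitely often. If $\pi\{x\}>0$, then ABAP at $x$ coincides with BAP after $m$ visits to $x$. The draws at these visits are independent and uniform, so they eventually spell a reset word. Hence **every atom is eventually settled on a fixed action**. We now treat the other states.

Countably many open sets of finite positive measure cover almost all of $\mathcal X$. Fix one such set $O$, and let $\mu$ be the restriction of $\pi$ to $O$.

An entry of $\mathcal C_n$ with state $y$ is *$\delta$-clean* if every entry of $\mathcal C_{n-1},\mathcal C_n,\mathcal C_{n+1}$ is sure and lies either at $y$ or farther than $\delta$ from $y$. Define

$$\nu_\delta(V)=\mathbb E\left[\frac{\#\{\delta\text{-clean entries of }\mathcal C_2\text{ in }V\cap O\}}{|\mathcal C_2|}\right].$$

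Then $\nu_\delta\le\mu$. For $n\ge2$, the cycle $\mathcal C_n$ has a $\delta$-clean entry in $V$ with probability at least $\nu_\delta(V)$.

**Lemma 9.** *Up to a null set, the non-atoms of $O$ are covered by countably many compact sets $F\subset O$ with the following properties. The set $F$ contains no atom, $D$ is constant on $F$, and for some $\delta>0$ and $\kappa\ge2$,*

$$0<\mu(B(x,2s))\le\kappa\,\nu_\delta(B(x,s))\qquad\text{for all }x\in F,\ s>0. \tag{5}$$

*Proof.* Cycles are finite. So, by Lemma 8(d), a set that is null for every $\nu_{1/k}$ is $\mu$-null. Hence, at almost every $x$, some $\nu_{1/k}$ has positive density with respect to $\mu$. Differentiation and pointwise doubling give (5) at $x$ for small $s$, with $\delta=1/k$ and some integer $\kappa$. Since $\mu$ is finite, a larger $\kappa$ works for all $s$. Partition the states according to $k$, $\kappa$ and $D$, and use inner regularity. □

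Fix such a set $F$. Write $\nu=\nu_\delta$ and $2^q=\kappa^3$, and let $\Delta$ be the set of states at which $D$ differs from its value on $F$. The positive constants $c,C$ below depend only on these fixed data and on the parameters of the algorithm.

For $0<w<\mu(O)$, define

$$\rho(y,w)=\min\{s\ge0:\mu(B(y,s))\ge w\}.$$

This function is 1-Lipschitz in $y$ and positive on $F$. By Dini's theorem, it tends to 0 uniformly on $F$ as $w\to0$. Fix $w_0<\min\{1,\mu(O)\}$ such that $B(x,2\rho(x,w_0))\subset O$ for all $x\in F$. For $n\ge1/w_0$, put

$$\rho_n(y)=\rho(y,1/n),\qquad F_n=\{y:d(y,F)\le\rho_n(y)/4\}.$$

The sets $F_n$ decrease and contain $F$, and $\rho_n>0$ on $F_n$.

**Lemma 10.** *Let $1/n\le w'\le w\le w_0$ and $\lambda\ge1$.*

*(a) If $y\in F_n$ and $s=\rho(y,w)$, then $\nu(B(y,s/2))\ge2^{-q}w$ and $\mu(B(y,\lambda s))\le(4\lambda)^qw$.*

*(b) If $x\in F$, $R=\rho(x,w)$ and $y\in F_n\cap B(x,R)$, then $\rho(y,w')\le8R(w'/w)^{1/q}$.*

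*(c) For every state $z$, $\mu\{x\in F:d(x,z)\le\lambda\rho(x,w)\}\le(12\lambda)^qw$.*

*Proof.* Let $y\in F_n$ and $v\ge\rho_n(y)/2$. Take $x'\in F$ with $d(y,x')\le v/2$. Three applications of (5) give

$$\mu(B(y,2v))\le\mu(B(x',4v))\le2^q\nu(B(x',v/2))\le2^q\nu(B(y,v)).$$

Since $\nu\le\mu$ and $\mu(B(y,s/2))<w\le\mu(B(y,s))$, part (a) follows by iteration.

For (b), put $s'=\rho(y,w')$. The ball $B(y,2R)$ has mass at least $w$, so $s'\le2R$. Then (a) gives $w\le(8R/s')^qw'$.

For (c), choose $x_0$ in the set with $\rho(x_0,w)$ at least half the supremum over the set. The set lies in $B(x_0,3\lambda\rho(x_0,w))$, and (a) applies. □

### A.2 Chains of influence

A *selection* is any subsequence of $\mathcal C_0\mathcal C_1\cdots$ that contains every sure entry. The actual plays form a selection. The following definitions apply to an arbitrary selection, whose terms we also call plays. Let $T_n$ be the number of plays in cycles before $n$.

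The *parents* of a play are the neighbors of its state at its time. A *lineage of $(x,t)$* is a finite sequence of plays that starts with a neighbor of $x$ at time $t$, and in which each further term is a parent of the preceding one.

The first term of a lineage is a *checkpoint*. After a checkpoint in cycle $j$, the next checkpoint is the first term in a cycle at most $j-2$. The *run* of a checkpoint consists of itself and the following terms before the next checkpoint.

Consider a checkpoint with state $y$ in cycle $j\ge1/w_0$. It is a *defect of index $j$* if $y\notin F_j$. A member of its run is also a defect of index $j$ if it lies outside $B(y,\rho_j(y))$. A lineage is *$n$-active* if no term, except possibly the last, is a defect or a checkpoint in a cycle before $n$.

We now define events that confine active lineages, adapting the two ingredients of [4, Lemma 2.1]. Let $x\in F$ and $w\le w_0$, and suppose that $\Lambda=nw\ge\Lambda_0$, where $\Lambda_0\ge30$ is a large constant. Put

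$$\eta=\frac1{4q},\qquad u=\Lambda^\eta,\qquad R=\rho(x,w),\qquad\sigma(y)=\rho(y,u/n).$$

On $F_n\cap B(x,R)$, Lemma 10(b) gives

$$\sigma(y)\le8Ru^{-3}\le R. \tag{6}$$

Choose a maximal set $Z\subset F_n\cap B(x,R)$ whose distinct points satisfy $d(z,z')>(\sigma(z)+\sigma(z'))/2$. The balls $B(z,\sigma(z))$ with $z\in Z$ are the *cells*. They lie in $B(x,2R)$, and each has $\nu$-measure at least $2^{-q}u/n$. The concentric balls of half the radius are disjoint, so Lemma 10(a) gives $|Z|\le16^q\Lambda$.

For $y\in F_n\cap B(x,R)$, maximality and the Lipschitz property give $z\in Z$ with $d(y,z)\le2\sigma(y)$ and $\sigma(z)\le3\sigma(y)$. Hence $B(y,5\sigma(y))$ contains a cell.

Let $I_n$ be the set of integers in $[0.6n,0.9n]$, and let $k=\lceil u^2\rceil$. Define three events.

- $\mathrm{Fill}(x,w,n)$: each cell contains sure entries of at least $m$ cycles with indices in $I_n$.
- $\mathrm{Slow}(x,w,n)$: there are no indices $2n>j_0>\dots>j_k\ge n+2$, with gaps at least 2, and states $y_i\in F_n\cap B(x,R)$ of $\mathcal C_{j_i}$, such that $d(y_i,y_{i+1})\le7\sigma(y_i)$ for all $i<k$.
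- $\mathrm{Bar}(x,w,n)=\bigcap_{i\ge0}\big(\mathrm{Fill}(x,w,2^in)\cap\mathrm{Slow}(x,w,2^in)\big)$.

**Lemma 11.** *If $\Lambda_0$ is large enough, then $\mathrm{Bar}(x,w,n)$ fails with probability at most $Ce^{-c\Lambda^\eta}\le1/2$, and it is independent of $(\mathcal C_{n-1},\mathcal C_n)$. On this event, for every selection and every $t\ge T_n$, every $n$-active lineage of $(x,t)$ lies in $B(x,R)$.*

*Proof.* There are at least $n/10$ even indices in $I_n$, and their cycles are independent. Each has a sure entry in a given cell with probability at least $2^{-q}u/n$. By a binomial tail bound, $\mathrm{Fill}(x,w,n)$ fails with probability at most $C\Lambda e^{-cu}$.

Cycles whose indices have gaps at least 2 are mutually independent. By Lemmas 8(c) and 10(a), the expected number of sequences forbidden by $\mathrm{Slow}(x,w,n)$ is at most

$$\frac{n^{k+1}}{(k+1)!}\,4^qw\left(\frac{28^qu}{n}\right)^k\le4^q\Lambda\frac{(28^qu)^k}{k!}\le C\Lambda e^{-u}.$$

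Summing these bounds over the values $2^in$ proves the probability estimate. The event $\mathrm{Bar}(x,w,n)$ involves only cycles with indices at most $n-3$ or at least $n+2$, which gives the independence.

We prove the last assertion by induction on the length of the lineage. Let $u_i,k_i,\sigma_i$ correspond to $2^in$. By $\mathrm{Fill}(x,w,n)$, the first term lies within $5\sigma_0(x)$ of $x$. Suppose that all terms except the last lie in $B(x,R)$.

Among those terms, consider a checkpoint with state $y$ in a cycle $j\in[2^in,2^{i+1}n)$. It is not a defect, so $y\in F_j\subset F_{2^in}$. Thus $B(y,5\sigma_i(y))$ contains $m$ plays that precede cycle $j-1$. Each non-defect member of its run lies within $\rho_j(y)\le\sigma_i(y)$ of $y$. The parents of that member lie within $6\sigma_i(y)$ of it, hence within $7\sigma_i(y)$ of $y$. So the whole run, and the next checkpoint if there is one, lie within $7\sigma_i(y)$ of $y$.

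By $\mathrm{Slow}(x,w,2^in)$, at most $k_i$ of these checkpoints have cycles in $[2^in+2,2^{i+1}n)$. At most one more has cycle $2^in$ or $2^in+1$. By (6), the distance from $x$ to the last term is therefore at most

$$40Ru^{-3}+\sum_{i\ge0}56(k_i+1)Ru_i^{-3}\le CR/u.$$

This is at most $R$ when $\Lambda_0$ is large. □

We next show that defects are rare. Define two events.

- $E_n(x)$: for some selection and some $t$, a lineage of $(x,t)$ ends at its first defect, and this defect has index $n$.
- $E'_n(x)$: for some selection and some $t$, a lineage of $(x,t)$ has no defect and ends with a play of cycle $n$ in $\Delta$.

**Lemma 12.** *For almost every $x\in F$, $\sum_n\mathbb P[E_n(x)]<\infty$. For every $x\in F$ that satisfies (4), $\sum_n\mathbb P[E'_n(x)]<\infty$.*

*Proof.* In both events the lineage is $n$-active and $t\ge T_n$. For $\Lambda_0\le\Lambda\le nw_0$, put $R=\rho(x,\Lambda/n)$. Call a finite set $W$ of states *bad* for $(x,n,\Lambda)$ if $W\cap B(x,R)$ contains either

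1. a point $y\notin F_n$, or
2. two points $y,z$ with $d(y,z)>\rho_n(y)$.

Let $p_n(x,\Lambda)$ be the probability that the states of $\mathcal C_{n-1}$ and $\mathcal C_n$ in $O$ form a bad set. By Lemma 11, they do so on $E_n(x)\cap\mathrm{Bar}(x,\Lambda/n,n)$.

Let $n$ be large, and let $\Lambda$ range over the values $2^i\Lambda_0\le nw_0$. If none of the corresponding events Bar occurs, then Bar fails for a value above $nw_0/2$. Otherwise, take the least $\Lambda$ for which it occurs. If $\Lambda>\Lambda_0$, then Bar fails for $\Lambda/2$, and this failure is independent of $(\mathcal C_{n-1},\mathcal C_n)$. Therefore

$$\mathbb P[E_n(x)]\le Ce^{-cn^\eta}+C\sum_\Lambda e^{-c\Lambda^\eta}p_n(x,\Lambda). \tag{7}$$

We claim that every finite set $W$ satisfies

$$\sum_{n\ge\Lambda/w_0}\mu\{x\in F:W\text{ is bad for }(x,n,\Lambda)\}\le C\Lambda^2|W|. \tag{8}$$

The bound must be linear in $|W|$, because we only control the first moment of a cycle.

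Order $W=\{z_1,z_2,\dots\}$ by farthest-first traversal [7]. That is, $z_i$ maximizes the distance $e_i$ to $\{z_1,\dots,z_{i-1}\}$, and $e_1=\infty$. The numbers $e_i$ are nonincreasing. Consider the balls $B(y,4d(y,F))$ for $y\in W$ and $B(z_i,9e_i)$ for $i\ge2$. There are at most $2|W|$ of them. We show that whenever $W$ is bad, one of them has mass at least $1/n$ and lies in $B(x,29R)$.

In case 1, the ball $B(y,4d(y,F))$ has radius greater than $\rho_n(y)$ and lies in $B(x,5R)$.

In case 2, let $s=d(y,z)\le2R$. Every point of $W$ lies within $s/4$ of some $z_i$ with $e_i>s/4$. Choose such representatives for $y$ and $z$. They are distinct and at most $3s/2$ apart. The later one, $z_i$, therefore satisfies

$$s/4<e_i\le3s/2,\qquad d(z_i,y)\le5s/4,\qquad d(z_i,x)\le3R/2.$$

Hence $B(y,s)\subset B(z_i,9e_i)\subset B(x,29R)$, and $\mu(B(y,s))\ge1/n$, as required.

Now fix one of the balls, of mass $v$. By Lemma 10(a), it can serve for $(x,n)$ only if $1/n\le v\le116^q\Lambda/n$. This allows at most $C\Lambda/v$ values of $n$. For each of them, Lemma 10(c) bounds the measure of the possible $x$ by $C\Lambda/n\le C\Lambda v$. So each ball contributes at most $C\Lambda^2$, which proves (8).

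The pairs $(\mathcal C_{n-1},\mathcal C_n)$ with $n\ge2$ have a common law, under which $\mathbb E|W|\le2\mu(O)$. Hence (8) gives $\sum_n\int_Fp_n(x,\Lambda)\,\mu(dx)\le C\Lambda^2$. Summing and integrating (7) proves the first assertion.

For $E'_n(x)$, the same argument gives (7) with $\mu(\Delta\cap B(x,R))$ in place of $p_n(x,\Lambda)$. If $y\in B(x,R)$, then $\mu(B(x,d(x,y)))\le4^q\Lambda/n$. Thus

$$\sum_n\mu\big(\Delta\cap B(x,\rho(x,\Lambda/n))\big)\le4^q\Lambda\int_\Delta\frac{\mu(dy)}{\mu(B(x,d(x,y)))}.$$

The integral is finite by (4) and the finiteness of $\mu$. Summing over $\Lambda$ completes the proof. □

### A.3 Creating a convention

Fix a reset word, of length $\ell$, for the value of $D$ on $F$. Put $L=m+\ell$ and $\theta=2\cdot48^q$. For $x\in F$ and large $n$, let

$$w=\Lambda_0/n,\qquad R_i=\rho(x,\theta^iw)\quad(0\le i\le L),\qquad B_n^*=B(x,3R_L).$$

For $1\le i\le L$, the $i$th *ring* is $B(x,R_i)\setminus B(x,6R_{i-1})$. By Lemma 10(a), its $\nu$-measure is at least $2^{-q}\theta^iw-24^q\theta^{i-1}w\ge w$. In particular, $R_i>6R_{i-1}$. We also have $\mu(B_n^*)\le C/n$. For large $n$, the ball $B_n^*$ lies in $O$ and has diameter at most $\delta$.

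List the rings from outermost to innermost, followed by each cell of $(x,w,n)$ repeated $m$ times. Call this list $U_1,\dots,U_s$. Then $s\le C$ and $\nu(U_i)\ge2^{-q}/n$.

Let $M\ge2$ be a power of two. Let $\mathrm{Seed}(n)$ be the event that there are states $y_i\in U_i$ and indices $j_1<\dots<j_s$ in $I_n$ with the following properties.

- The cycle $\mathcal C_{j_i}$ has an entry at $y_i$.
- The entries in $B_n^*$ of the cycles in $[n/M,n)$ are all sure. In order, they consist of one or more entries at $y_1$, then one or more at $y_2$, and so on up to $y_s$.
- Among these entries, the draws of those numbered $m+1,\dots,m+\ell$ spell the reset word.

This event implies $\mathrm{Fill}(x,w,n)$.

**Lemma 13.** *There is $c_0>0$, independent of $x$ and $M$, such that $\mathbb P[\mathrm{Seed}(n)]\ge c_0$ for all large $n$.*

*Suppose that $\mathrm{Seed}(n)$ occurs, that no cycle before $n/M$ meets $B_n^*$, and that no cycle before $n$ meets $B_n^*\cap\Delta$. Take any selection, and any actions that obey (3) at the plays in $B_n^*$ after the first $m$. Then all plays in $B(x,2R_0)$ before $T_n$ have the same action $a\in D(x)$.*

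*Proof.* Let $p=\mu(B_n^*)$, and fix multiples of four $j_1<\dots<j_s$ in $I_n$. The events that $\mathcal C_{j_i}$ has a $\delta$-clean entry in $U_i$ depend on the disjoint groups $\xi_{j_i-1},\dots,\xi_{j_i+2}$. They all occur with probability at least $(2^{-q}/n)^s$.

They are also independent of the cycles at distance at least 3 from every $j_i$. Those of them in $[n/M,n)$ all avoid $B_n^*$ with probability at least $(1-2p)^n$, provided $p\le1/4$. Indeed, each is independent of all earlier ones except its immediate predecessor. By induction, it meets $B_n^*$ with probability at most $p/(1-2p)\le2p$, given that the earlier ones do not.

The probability that every $\mathcal C_{j_i}$ meets $B_n^*$ and that some $\mathcal C_{j_i\pm2}$ does too is at most $2sp^{s+1}$. Cleanness forces all entries of $\mathcal C_{j_i-1},\mathcal C_{j_i},\mathcal C_{j_i+1}$ in $B_n^*$ to be sure and to have the same state. So, with probability at least

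$$(2^{-q}/n)^s(1-2p)^n-2sp^{s+1}\ge cn^{-s},$$

the first two properties hold and the $j_i$ are the only multiples of four in $I_n$ whose cycles meet $B_n^*$. These events are disjoint for different choices of indices, and there are at least $cn^s$ choices. By Lemma 8(a), the third property costs a further factor $|\Omega|^{-\ell}$. This proves the first assertion.

For the second, each ring is more than six times as far from $x$ as the next ring inward, and the cells lie in $B(x,2R_0)$. Seen from any of the listed plays, the earlier ring plays are therefore ranked in order of recency. Plays at the same state are so ranked by the tie-breaking rule. All listed plays lie within $2R_L$ of one another, whereas plays outside $B_n^*$ are farther than $2R_L$ from them.

Thus the ring plays follow BAP after the first $m$. There are at least $m+\ell$ of them, so by Lemma 1 and (1) the last $m$ have a common action $a\in D(x)$. The parents of a cell play are among these $m$ plays and the earlier cell plays. By (1) and induction, every cell play has action $a$. The cell plays are the only plays in $B(x,2R_0)$ before $T_n$. □

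The next lemma repeats this attempt at many scales. Its conclusion does not depend on what was played outside a small ball.

**Lemma 14.** *For each $\epsilon>0$ there is $b$ such that the following holds for almost every $x\in F$ and all sufficiently large powers of two $n$. Put $B=B(x,3\rho(x,b/n))$. With probability at least $1-\epsilon$:*

(∗) *For every selection, and all actions that obey (3) at the plays in $B$ after the first $m$, there are at least $m$ plays in $B$ before $T_n$, and $x$ is settled on one and the same action at all times $t\in[T_n,T_{2n}]$.*

*If $x$ also satisfies (4), the interval may be replaced by $[T_n,\infty)$.*

*Proof.* With $w=\Lambda_0/n$, let $\mathrm{Trial}(n)$ be the intersection of $\mathrm{Seed}(n)$, the events $\mathrm{Slow}(x,w,2^in)$ for $1\le2^i<M$, and the events $\mathrm{Fill}(x,w,2^in)$ for $2\le2^i<M$. The last two families involve only cycles from $n+2$ onward, so they are independent of $\mathrm{Seed}(n)$. By Lemmas 11 and 13, $\mathbb P[\mathrm{Trial}(n)]\ge c_0/2$. The trial depends only on cycles in $[n/M,Mn)$. Together with $\mathrm{Bar}(x,w,Mn)$, it implies $\mathrm{Bar}(x,w,n)$.

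Choose $J$ with $(1-c_0/2)^J\le\epsilon/3$, and put $n_j=n/(2M^2)^j$ for $1\le j\le J$. The trials at the $n_j$ are independent, so one of them succeeds with probability at least $1-\epsilon/3$.

For each $j$, the probability that some cycle in $[1,n_j/M)$ meets $B^*_{n_j}$ is at most $C/M$. By Lemma 11, so is the probability that $\mathrm{Bar}(x,\Lambda_0/n_j,Mn_j)$ fails. Fix $M$ so that these $2J$ probabilities sum to at most $\epsilon/3$. Set $b=\theta^L\Lambda_0(2M^2)^J$. Then $B=B^*_{n_J}$ contains every $B^*_{n_j}$.

For almost every $x\in F$, each of the following events has probability tending to 0.

- $\mathcal C_0$ meets $B$. This holds because $\mathcal C_0$ is finite and $F$ has no atoms.
- Some cycle in $[1,2n]$ meets $B\cap\Delta$. The probability is at most $2n\mu(B\cap\Delta)$, which tends to 0 by the differentiation theorem.
- Some $E_i(x)$ with $i\ge n_J$ occurs. This is Lemma 12.
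- When (4) holds, some $E'_i(x)$ with $i\ge n_J-1$ occurs. This is again Lemma 12.

Discard all the exceptional events. For large $n$, their total probability is at most $\epsilon$. Let the trial at $n'=n_j$ succeed, and put $R=\rho(x,\Lambda_0/n')$. Then $\mathrm{Bar}(x,\Lambda_0/n',n')$ holds, and $B$ contains $m$ plays before cycle $n'-1$. By Lemma 13, all plays in $B(x,R)$ before $T_{n'}$ have one action $a\in D(x)$.

Let $t$ lie in the stated interval. We claim that the last term of every $n'$-active lineage of $(x,t)$ has action $a$. We argue by induction on the time of that term, which lies in $B(x,R)$ by Lemma 11.

If the term is a checkpoint in a cycle before $n'$, the claim has just been proved. Otherwise it belongs to the run of a checkpoint in a cycle at least $n'$, so its own cycle is at least $n'-1$. Because of the discarded events, it is not a defect and its state is not in $\Delta$. Appending any of its parents gives another $n'$-active lineage, so all its parents have action $a$ by induction. Equations (3) and (1) then show that it has action $a$.

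Each neighbor of $x$ at time $t$ forms an $n'$-active lineage by itself. Hence $x$ is settled on $a$. □

### A.4 Conclusion of the proof

*Proof of (iii).* Apply Lemma 14 to the actual plays and let $\epsilon\to0$. Almost every $x\in F$ that satisfies (4) is, w.p.1, eventually settled on a fixed action. Fubini's theorem, Lemma 9 and the result for atoms give (iii).

*Proof of (i).* Fix $\epsilon$ and the corresponding $b$. Let $H_n(x)$ be the event (∗) with $\mathcal C_0$ replaced by the empty list. The proof of Lemma 14 used only the finiteness of $\mathcal C_0$, so it applies to $H_n(x)$. Put

$$f_n=\mu\{x\in F:H_n(x)\text{ fails}\}.$$

By Fatou's lemma, $\limsup\mathbb Ef_n\le\epsilon\mu(F)$ along powers of two.

Let $B^+=B(x,9\rho(x,b/n))$, which lies in $O$ for all $x\in F$ when $n$ is large. Once $B$ contains $m$ plays, every point of $B$ has all its neighbors in $B^+$. Hence $H_n(x)$ is determined by the sublists of $\mathcal C_1,\dots,\mathcal C_{2n-1}$ formed by their entries in $B^+$.

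Resampling $\xi_i$ changes only $\mathcal C_{i-1}$ and $\mathcal C_i$. Let $Z_i$ count the entries in $O$ of the old and new versions of these cycles. By Lemma 10(c), the resampling changes $f_n$ by at most $C_b\min\{1,Z_i/n\}$, where $C_b$ may depend on $b$. The $Z_i$ with $i\ge2$ have a common integrable law, and $Z_1$ is stochastically smaller.

The Efron–Stein inequality [14] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each variable. It gives

$$\operatorname{Var}f_n\le C_b^2\,n\,\mathbb E\big[\min\{1,Z_2/n\}^2\big].$$

For $z\ge0$, the sum of $n\min\{1,z/n\}^2$ over powers of two is at most $4z$. So these variances are summable. By Chebyshev's inequality and the Borel–Cantelli lemma, $\limsup f_n\le\epsilon\mu(F)$ w.p.1 along powers of two.

By Lemma 10(c), the set of $x\in F$ for which $\mathcal C_0$ meets $B^+$ has measure at most $Cb|\mathcal C_0|/n$, which tends to 0. For every other $x$, the event $H_n(x)$ implies that $x$ is actually settled throughout $[T_n,T_{2n}]$. These intervals cover all large times. Letting $\epsilon\to0$, we find that the measure of the unsettled part of $F$ tends to 0 w.p.1.

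Finitely many atoms and sets $F$ cover $U$ up to a set of arbitrarily small measure. This proves (i).

*Proof of (ii).* Fix $s>0$. Let $V_n$ be the set of states in $U$ that, at time $T_{n-1}$, are unsettled or have fewer than $m$ earlier plays within distance $s$. By (i), recurrence and separability, $\pi(V_n)\to0$ w.p.1.

Let $X_n$ and $L_n$ count the entries of $\mathcal C_n$ in $V_n$ and in $U$, respectively. The set $V_n$ is determined by $\xi_0,\dots,\xi_{n-1}$, and $\mathcal C_n$ is independent of these variables. Hence

$$\mathbb E[X_n\mid\xi_0,\dots,\xi_{n-1}]=\pi(V_n)\to0.$$

Apply the strong law for bounded martingale differences separately to even and odd $n$. It shows that the averages of $\min\{X_n,k\}$ tend to 0 for each $k$. The remainder is at most $(L_n-k)^+$, whose averages tend to $\mathbb E(L_1-k)^+$ by the ergodic theorem. Letting $k\to\infty$ gives $\sum_{i\le n}X_i=o(n)$ w.p.1.

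Call an entry of $\mathcal C_n$ at $y\in U$ *crowded* if $\mathcal C_{n-1}$ or $\mathcal C_n$ has a state $z$ with $0<d(y,z)\le s$. By the ergodic theorem, the average number of crowded entries per cycle converges to its mean $\alpha(s)$. Cycles are finite and $\mathbb EL_1<\infty$, so $\alpha(s)\to0$ as $s\to0$.

Consider an uncrowded play of cycle $n$ at a state $y\in U\setminus V_n$. At time $T_{n-1}$, the state $y$ is settled and its neighbors lie within distance $s$. During cycles $n-1$ and $n$, only plays at $y$ itself can become new neighbors of $y$. By (1), each of them repeats the settled action. So the play is optimal.

The first $n$ cycles therefore contain at most $(\alpha(s)+o(1))n$ non-optimal plays in $U$. Letting $s\to0$ along a sequence shows that this number is $o(n)$. By Lemma 8(d) and the ergodic theorem, the same cycles contain a number of sure entries in $U$ that grows linearly in $n$, and all of these are plays. This proves (ii) and completes the proof of Theorem 4. □
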